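\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{Span}

\title[On functions computed across a cut]{On functions computed across a cut:\\ solving a linear system takes $n^2$ messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two processors hold real $n\times n$ matrices $x$ and $y$, and exchange real numbers until one of them knows a prescribed entry of $(x+y)^{-1}$. How many numbers must they send? Luo and Tsitsiklis proved a quadratic lower bound in 1993 for a restricted class of protocols. For general differentiable protocols, Abelson's Hessian bound gives only a linear one. Here, we show that the answer is exactly $n^2$, for arbitrary continuously differentiable messages and on every open set of inputs. This follows from a general lower bound that adds to Abelson's one term for each higher order of differentiation. The same bound gives the exact cost of eigenvalues and of polynomial minimization, and it shows that interaction never helps to compute a convex analytic function of $x+y$. The method extends the chain rule constraints on functions computed on trees to cuts that are crossed many times in both directions.
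\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
When a computation is spread over a network, every cut of the network limits what can be computed. The simplest case is a tree with distinct inputs. There, a sub-tree passes a single number to the rest of the graph, and this forces the output to satisfy certain partial differential equations. In a general network many numbers cross a cut, in both directions, and each may depend on those that crossed before it. The two sides then act as two processors running a \textit{protocol}. The least number of real messages with which they can evaluate a function is its \textit{two-way communication complexity}, a notion due to Abelson \cite{Ab}.

Here we determine this complexity for the basic problem of linear algebra. One processor holds a matrix $x$, the other holds a matrix $y$, and they want one coordinate of the solution of $(x+y)v=\beta$. Sending a whole matrix takes $n^2$ messages. In Theorem \ref{linear} we prove that no differentiable protocol saves even one of them.

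\textbf{Related mathematical background.} Our starting point is the work of Farhoodi, Filom, Jones and Kording \cite{FFJK}. Under a non-vanishing hypothesis, they characterize the analytic functions computed on a binary tree by the equations
\begin{equation}\label{tree}
f_{x_ix_l}\,f_{x_j}=f_{x_jx_l}\,f_{x_i},
\end{equation}
where some sub-tree contains $x_i,x_j$ and not $x_l$. Conditions of this kind go back to Leontief \cite{Le}; see also \cite{As}. Equation \eqref{tree} says that the directions which a sub-tree hides from the rest of the graph stay fixed when the outside variables move. For a tree with a repeated label, \cite{FFJK} obtains a further constraint by differentiating a relation of this type several times. We apply these two ideas at every intermediate stage of a protocol. The earlier results on protocols compare with ours as follows.
\begin{itemize}
\item Abelson \cite{Ab} proved that the number of messages is at least the rank of the mixed Hessian of the function. Related rank conditions bound the message spaces of economic mechanisms \cite{Ch,MR}. Abelson's bound is the first term of ours.
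\item The problem of computing an entry of $(x+y)^{-1}$ was studied by Luo and Tsitsiklis \cite{LT93}. They showed that Abelson's bound is only of order $n$ for this function. Using algebraic geometry, they proved an $\Omega(n^2)$ bound for a restricted class of protocols with rational messages. The unrestricted case was left open, and we know of no superlinear bound for it.
\item In \cite{LT91} the same authors went beyond Abelson's bound for differentiable protocols: finding a root of $\sum_{i<n}(x_i+y_i)z^i$ takes $n$ messages. This is the closest predecessor of our work. It is the case of one unknown in Corollary \ref{examples}(a).
\item Quadratic lower bounds are known when the messages are bits and the entries are integers or elements of a finite field \cite{CS,LSWW,VWW}. Those bounds concern protocols that handle all matrices of a given size. Our protocols may use transcendental functions and need only work near one well-conditioned matrix. For approximate distributed optimization see \cite{TL,AS}.
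\end{itemize}

\textbf{Numerical and economic motivation.} A proposed solution $v$ of $(x+y)v=\beta$ can be checked with $O(n)$ messages. Near a fixed invertible matrix, it can also be improved by a constant factor with $O(n)$ messages. In the same way, a short list of prices certifies that an allocation in a convex economy is efficient, however complicated the preferences are \cite{NS}. One may hope that a well-designed finite dialogue would reach the exact answer at a comparable cost. For linear systems and for minimization problems, our results say that it cannot do better than full disclosure by one side.

The main results are stated in \S\ref{outline} and discussed in \S\ref{discussion}. Protocols are defined in \S\ref{protocols}, and the general lower bound is proved in \S\ref{smooth}. We evaluate it for matrix functions in \S\ref{matrix} and for convex functions in \S\ref{convex}. In \S\ref{graphs} we return to computation graphs.

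\section{Outline and overview of main results}\label{outline}
Let $E$ and $F$ be finite-dimensional real vector spaces. Alice holds $x\in E$ and Bob holds $y\in F$, where $(x,y)$ ranges over a non-empty open set $\Omega$. Each message is a real number that is a $C^1$ function of the sender's input and of the earlier messages (Definition \ref{protocol}).

Let $f$ be a smooth function on $\Omega$, and fix $p=(x,y)\in\Omega$. The \textit{mixed Hessian} of $f$ at $p$ is the bilinear form
$$
H(j,k)=\partial_x\partial_yf(p)(j,k),\qquad j\in E,\ k\in F.
$$
When $H$ has a large kernel, we look at higher derivatives in the directions of that kernel. For $k\in F$ and $j\in E$, consider the functions
$$
\psi_k(x')=\partial_yf(x',y)\,k,\qquad \chi_j(y')=\partial_xf(x,y')\,j .
$$
Let $F^i$ be the space of those $k$ for which the derivatives of $\psi_k$ of orders $1,\dots,i$ vanish at $x$. Define $E^i$ in the same way from $\chi_j$ at $y$. Thus $E^0=E$ and $F^0=F$, while $E^1$ and $F^1$ are the left and right kernels of $H$. For $k\in F^{i-1}$ and $j\in E^{i-1}$ we have the symmetric $i$-linear forms
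$$
P_k=\dd^i\psi_k(x),\qquad R_j=\dd^i\chi_j(y).
$$
These are the higher fundamental forms, in the sense of \cite{GH}, of the images of the two partial gradient maps.

Suppose that $H$ has constant rank $r$ near $p$. We check in \S\ref{forms} that $P_k$ and $R_j$ then descend to $\bar E=E/E^1$ and $\bar F=F/F^1$. The form $H$ puts these two spaces in duality, so $P_k$ can be contracted with $R_j$. Take a basis $e_1,\dots,e_r$ of $\bar E$ and the dual basis $e_1^*,\dots,e_r^*$ of $\bar F$, and set
\begin{equation}\label{G}
G_i(j,k)=\sum_{l_1,\dots,l_i=1}^rP_k(e_{l_1},\dots,e_{l_i})\,R_j(e^*_{l_1},\dots,e^*_{l_i}).
\end{equation}
This is a bilinear form on $E^{i-1}\times F^{i-1}$ that does not depend on the basis. For $i=1$ it equals $H$.

\begin{theorem}\label{main}
Let $f$ be smooth on $\Omega$. Suppose that after a protocol with $N$ messages Alice knows $f$ or $\partial_xf$, or Bob knows $f$ or $\partial_yf$. Then, on a dense open subset of $\Omega$,
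\begin{equation}\label{bound}
\rank G_1+\rank G_2+\rank G_3+\cdots\le N .
\end{equation}
\end{theorem}

Most of our applications concern functions of $x+y$. Let $g$ be a scalar or vector valued function on an open set $O\subseteq E$. We say that $g$ has \textit{cost} $N$ if, on every non-empty open subset of $\{(x,y):x+y\in O\}$, the shortest protocol computing $g(x+y)$ has exactly $N$ messages.

For an entry of the inverse matrix, $G_1$ has rank $2n-1$ and $G_2$ has rank $(n-1)^2$. These numbers add up to $n^2$, which settles the problem of Luo and Tsitsiklis.

\begin{theorem}\label{linear}
Let $\beta,\gamma\in\R^n$ be non-zero. Each of the following functions of a real $n\times n$ matrix $M$ has cost $n^2$:
\begin{enumerate}[(a)]
\item the number $\gamma^{\top}M^{-1}\beta$, and in particular any entry of $M^{-1}$;
\item the solution $M^{-1}\beta$ of the linear system $Mv=\beta$;
\item any analytic branch of a simple real eigenvalue of $M$.
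\end{enumerate}
\end{theorem}

If $g$ is convex, then \eqref{G} with $j=k$ is a sum of squares. This leads to a complete answer for convex analytic functions.

\begin{theorem}\label{convex theorem}
Let $g$ be a convex or concave analytic function on a convex open set $O\subseteq E$, and let $\Gamma=\{\dd g(M):M\in O\}\subseteq E^*$. The cost of $g$ is the dimension of the linear span of $\Gamma$. The cost of $\dd g$ is the dimension of the affine span of $\Gamma$. Both are attained by protocols in which only Bob speaks and all messages are linear.
\end{theorem}

\begin{corollary}\label{examples}
\leavevmode
\begin{enumerate}[(a)]
\item Let $d\ge2$, and let $M$ range over the polynomials of degree at most $d$ in $m$ variables near one that has a non-degenerate local minimum. The value of this minimum has cost $\binom{m+d}{d}$. Its location has cost $\binom{m+d}{d}-1$.
\item On positive definite $n\times n$ matrices, $\beta^\top M^{-1}\beta$ has cost $n(n+1)/2$ for $\beta\neq0$.
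\item The largest eigenvalue of a symmetric $n\times n$ matrix, where it is simple, has cost $n(n+1)/2$. The largest singular value of an $m\times n$ matrix, where it is simple and positive, has cost $mn$.
\end{enumerate}
\end{corollary}

A cut of a computation graph divides the entries of one matrix between the two sides. The quadratic bound holds for every balanced division.

\begin{theorem}\label{partition}
Let the $n^2$ entries of $M$ be divided into a set $I$ held by Alice and a set $J$ held by Bob. A protocol that computes $(M^{-1})_{11}$ on a non-empty open set has at least $|I||J|/n^2-6n$ messages.
\end{theorem}

When each side holds whole rows, this is sharp up to $O(n)$. In \S\ref{graphs} we deduce lower bounds for computation graphs, for algorithms with few real registers, and for adaptive linear measurements.

\section{Discussion}\label{discussion}
The inputs that produce a given sequence of messages form, locally, a product set. Abelson's bound uses only this fact, and this fact alone cannot prove Theorem \ref{linear}. Indeed, every input lies in a product
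$$
\{x:xv=w\}\times\{y:yv=\beta-w\}
$$
of codimension $2n$ on which the solution $v$ is constant. What separates a protocol from such a family of products is that its messages are sent one after another. The order enters our proof in Lemma \ref{order}, where each summand of \eqref{G} is shown to vanish by asking which side spoke first about the directions that occur in it.

Inequality \eqref{bound} is a system of partial differential constraints on $f$, since it amounts to the vanishing of minors built from derivatives of $f$. In this sense it plays the part of \eqref{tree} for a cut crossed by $N$ wires. We prove only that these constraints are necessary, and we do not claim that \eqref{bound} is sharp for every function.

Our theorems concern exact computation with finitely many messages. They do not limit the speed at which an iterative method converges. The differentiability hypothesis is mild: branching and piecewise smooth gates, such as ReLU or the maximum, are covered by Remark \ref{branching}. Messages that are merely continuous or Lipschitz are not covered.

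Convexity cannot be dropped from Theorem \ref{convex theorem}. Consider $g(s,Z)=s^\top Zs$, with $s\in\R^m$ and $Z$ symmetric. Its gradients span a space of dimension $m+m(m+1)/2$. Yet the two sides can exchange their shares of $s$ and finish with one more message. This protocol just makes adaptive linear measurements of $x+y$, which suggests the following.

\begin{question}
Suppose that $g$ is analytic and that $g(x+y)$ has a protocol with $N$ messages. Can $g(M)$ be computed, on some open set, from $O(N)$ adaptively chosen linear measurements of $M$?
\end{question}

\section{Protocols}\label{protocols}
\begin{definition}\label{protocol}
A \textbf{protocol} with $N$ messages on $\Omega$ is a sequence of functions $m_1,\dots,m_N:\Omega\to\R$, each assigned to one of the two sides, such that
$$
m_t=\begin{cases}
\mu_t(x,m_1,\dots,m_{t-1})&\text{if message $t$ is Alice's,}\\
\mu_t(y,m_1,\dots,m_{t-1})&\text{if message $t$ is Bob's.}
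\end{cases}
$$
Here $\mu_t$ is a $C^1$ function on an open set that contains all the arguments that occur. Alice \textbf{knows} a function on $\Omega$ if its value is determined by $x$ and $m_1,\dots,m_N$, and likewise for Bob. The protocol \textbf{computes} the function if one of them knows it.
\end{definition}

\textbf{The terminology of protocols.} Fix $p\in\Omega$ and $0\le t\le N$.
\begin{itemize}
\item Alice's hidden space $A_t\subseteq E$: the common kernel of the covectors $\partial_x\mu_s$ over her messages $s\le t$. The earlier messages are held fixed in this derivative.
\item Bob's hidden space $B_t\subseteq F$: the common kernel of the covectors $\partial_y\mu_s$ over his messages $s\le t$.
\item Regular point, for a given smooth $f$: a point near which, for every $t$, the dimensions of $A_t$ and $B_t$ are constant, and so are the ranks of $H$ on $E\times B_t$ and on $A_t\times F$.
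\end{itemize}

The hidden spaces form decreasing chains that start at $A_0=E$ and $B_0=F$. At each step at most one of the two chains changes, and
\begin{equation}\label{codim}
\codim A_N+\codim B_N\le N.
\end{equation}

The regular points form a dense open set. To see this, recall that the rank of a continuous matrix function is locally constant on a dense open set. Apply this first to the covectors that define $A_t$ and $B_t$. On the resulting set these spaces vary continuously, and the same fact applies to the restrictions of $H$. The case $t=0$ shows that $H$ has constant rank near a regular point.

\begin{remark}\label{branching}
One may let a protocol of bounded length branch on the signs of finitely many continuous functions of the data available to either side. On any open set, such a function either vanishes identically or has a constant non-zero sign on a smaller open set. So a single branch is followed on some non-empty open set. The lower bounds in Theorems \ref{linear}, \ref{convex theorem} and \ref{partition} hold on every open set, and therefore apply to branching protocols too.
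\end{remark}

\section{Smooth function setting}\label{smooth}
\subsection{Differentiating along hidden directions}\label{forms}
The first lemma is the form that \eqref{tree} takes for a protocol: Bob's hidden space stays fixed while Alice moves in her hidden directions.

\begin{lemma}\label{chain}
Let $p=(x,y)$ be a regular point and let $a\in A_t$. There is a $C^1$ curve $x(s)$, with $x(0)=x$ and $x'(0)=a$, such that the messages $m_1,\dots,m_t$ and the space $B_t$ are constant along $(x(s),y)$. The same holds with the two sides exchanged.
\end{lemma}

\begin{proof}
Suppose that a vector $e\in E$ is killed by $\partial_xm_1,\dots,\partial_xm_{q-1}$. By the chain rule, $\partial_xm_q\,e$ equals $\partial_x\mu_q\,e$ if message $q$ is Alice's, and equals $0$ if it is Bob's. By induction, $A_t$ is the kernel of the differential of the $C^1$ map $x'\mapsto(m_1,\dots,m_t)(x',y)$. This map has constant rank near $x$. Its level set through $x$ is thus a $C^1$ submanifold with tangent space $A_t$, and we take the curve inside it. The covectors that define $B_t$ depend only on $y$ and on $m_1,\dots,m_{t-1}$, so they are constant along the curve.
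\end{proof}

The next lemma obtains information of order $i$ from a curve that is only $C^1$. It does not refer to a protocol.

\begin{lemma}\label{leading}
Let $B\subseteq F$ be a subspace, and let $x(s)$ be a $C^1$ curve with $x(0)=x$ and $x'(0)=a$. Suppose that the mixed Hessian at $(x(s),y)$ has constant rank on $E\times B$ for small $s$. If $H(e,B)=0$ at $p$ and $k\in B\cap F^{i-1}$, then
$$
P_k(e,a,\dots,a)=0 .
$$
\end{lemma}

\begin{proof}
The kernels of a continuous family of linear maps of constant rank vary continuously. Hence there are vectors $e(s)\to e$ such that $H(e(s),B)=0$ at $(x(s),y)$. Since $k\in B$, this gives $\dd\psi_k(x(s))\,e(s)=0$. The function $\psi_k$ is smooth, its derivatives of orders $1,\dots,i-1$ vanish at $x$, and $x(s)=x+sa+o(s)$. Taylor's formula for $\dd\psi_k$ yields
$$
0=\dd\psi_k(x(s))\,e(s)=\frac{s^{i-1}}{(i-1)!}\,P_k(e,a,\dots,a)+o(s^{i-1}).
$$
Divide by $s^{i-1}$ and let $s\to0$.
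\end{proof}

Suppose that $H$ has constant rank near $p$. Apply Lemma \ref{leading} with $B=F$ and with straight lines in all directions $a$. By polarization, $P_k$ vanishes as soon as one of its arguments lies in $E^1$. So $P_k$ descends to $\bar E$, and by symmetry $R_j$ descends to $\bar F$. This justifies the definition \eqref{G}.

\subsection{The order of the messages}
\begin{lemma}\label{order}
Let $V$ be a finite-dimensional vector space, and let
$$
V=U_0\supseteq\dots\supseteq U_N,\qquad V^*=W_0\supseteq\dots\supseteq W_N
$$
be chains of subspaces. Assume that at each step at most one of the two chains changes, and that $U_N\subseteq W_N^\perp$. Let $P$ and $R$ be symmetric $i$-linear forms on $V$ and $V^*$ respectively, $i\geq1$, such that for every $t$
\begin{equation}\label{vanishing}
P(W_t^\perp,U_t,\dots,U_t)=0,\qquad R(U_t^\perp,W_t,\dots,W_t)=0 .
\end{equation}
Then the full contraction of $P$ with $R$ is zero.
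\end{lemma}

\begin{proof}
Any two chains of subspaces of $V$ have a common adapted basis; this is the Bruhat decomposition. So choose a basis $(e_l)$ such that every $U_t$ and every $W_t^\perp$ is spanned by a subset of it, and let $(e_l^*)$ be the dual basis. Let $\sigma_l$ be the first $t$ with $e_l\notin U_t$, and let $\tau_l$ be the first $t$ with $e_l\in W_t^\perp$. Either is $\infty$ if there is no such $t$. Then
\begin{align*}
U_t&=\Span\{e_l:\sigma_l>t\}, & W_t^\perp&=\Span\{e_l:\tau_l\le t\},\\
W_t&=\Span\{e^*_l:\tau_l>t\}, & U_t^\perp&=\Span\{e^*_l:\sigma_l\le t\}.
\end{align*}
Since $U_N\subseteq W_N^\perp$, at least one of $\sigma_l,\tau_l$ is finite for each $l$. Since the two chains never change at the same step, no finite $\sigma_l$ equals any $\tau_{l'}$.

Consider one summand $P(e_{l_1},\dots,e_{l_i})\,R(e^*_{l_1},\dots,e^*_{l_i})$ of the contraction. Let $t$ be the least of the numbers $\sigma_{l_1},\dots,\sigma_{l_i},\tau_{l_1},\dots,\tau_{l_i}$. It is finite, and by the symmetry of $P$ and $R$ we may assume that it is $\tau_{l_1}$ or $\sigma_{l_1}$.

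If $t=\tau_{l_1}$, then $\sigma_{l_1},\dots,\sigma_{l_i}$ all exceed $t$. Hence $e_{l_1}\in W_t^\perp$ and $e_{l_2},\dots,e_{l_i}\in U_t$, and the first factor vanishes. If $t=\sigma_{l_1}$, then in the same way $e^*_{l_1}\in U_t^\perp$ and $e^*_{l_2},\dots,e^*_{l_i}\in W_t$, and the second factor vanishes.
\end{proof}

\subsection{Proof of the main theorem}
We prove \eqref{bound} at every regular point $p$. By symmetry, assume that Alice knows $f$ or $\partial_xf$.

\medskip
\noindent\textbf{\underline{Part I: The final hidden spaces are orthogonal.}}\\
This part is Abelson's argument. We claim that
\begin{equation}\label{closing}
H(A_N,B_N)=0 .
\end{equation}
Let $b\in B_N$. By Lemma \ref{chain}, Bob can move with velocity $b$ while $x$ and all the messages stay fixed. Whatever Alice knows is constant during this motion. If she knows $\partial_xf$, we get $H(E,b)=0$ at once.

If she knows $f$, we get $\partial_yf\,b=0$. This holds for the space $B_N$ of every regular point. Given $a\in A_N$, take the curve of Lemma \ref{chain}, along which $B_N$ is constant. Then $\partial_yf(x(s),y)\,b=0$ for small $s$. Differentiating at $s=0$ gives $H(a,b)=0$.

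\medskip
\noindent\textbf{\underline{Part II: They are orthogonal for every $G_i$.}}\\
Let $j\in A_N\cap E^{i-1}$ and $k\in B_N\cap F^{i-1}$. We claim that
\begin{equation}\label{higher}
G_i(j,k)=0 .
\end{equation}
Put $V=\bar E$ and identify $V^*$ with $\bar F$ by means of $H$. Let $U_t$ and $W_t$ be the images of $A_t$ and $B_t$ in these spaces. At most one of them changes at each step, and $U_N\subseteq W_N^\perp$ by \eqref{closing}.

Fix $t$. Let $a\in A_t$, and let $e\in E$ represent an element of $W_t^\perp$, so that $H(e,B_t)=0$. Along the curve of Lemma \ref{chain} the space $B_t$ is constant. The rank of the mixed Hessian on $E\times B_t$ is constant too, because $p$ is regular. As $k\in B_N\subseteq B_t$, Lemma \ref{leading} gives $P_k(e,a,\dots,a)=0$. Polarizing in $a$, we obtain the first condition of \eqref{vanishing} for $P=P_k$. Exchanging the two sides gives the second for $R=R_j$. Now Lemma \ref{order} proves \eqref{higher}.

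\medskip
\noindent\textbf{\underline{Part III: Counting dimensions.}}\\
We have $P_k=0$ for $k\in F^i$ and $R_j=0$ for $j\in E^i$. So $G_i$ descends to $E^{i-1}/E^i\times F^{i-1}/F^i$. Let $a_i$ be the codimension of $A_N\cap E^i$ in $E^i$, and let $b_i$ be the codimension of $B_N\cap F^i$ in $F^i$. The image of $A_N\cap E^{i-1}$ in $E^{i-1}/E^i$ has codimension $a_{i-1}-a_i$. Likewise, the image of $B_N\cap F^{i-1}$ has codimension $b_{i-1}-b_i$. By \eqref{higher}, $G_i$ vanishes on the product of these two images. Therefore
$$
\rank G_i\le(a_{i-1}-a_i)+(b_{i-1}-b_i).
$$
Summing over $i$ and using \eqref{codim}, we get $\sum_i\rank G_i\le a_0+b_0\le N$. \qed

\section{Matrix function setting}\label{matrix}
From now on $f(x,y)=g(x+y)$, with $E=F$ until \S\ref{graphs}. At a point with $x+y=M$ we have
\begin{equation}\label{additive}
H=\dd^2g(M),\qquad E^i=F^i,\qquad P_k=R_k=\dd^{i+1}g(M)(k,\cdot,\dots,\cdot).
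\end{equation}
For $k\in E^1$, let $L_k$ be the operator on $\bar E$ defined by $H(L_ka,a')=\dd^3g(M)(k,a,a')$. Then \eqref{G} reads
\begin{equation}\label{trace}
G_2(j,k)=\tr(L_jL_k).
\end{equation}
We write an $n\times n$ matrix in blocks as
\begin{equation}\label{blocks}
X=\begin{bmatrix}\alpha&\rho\\ \kappa&D\end{bmatrix},
\end{equation}
where $\alpha$ is a scalar, $\rho$ is a row, $\kappa$ is a column and $D$ is square of size $n-1$.

\begin{lemma}\label{inverse}
Let $g(M)=\gamma^\top M^{-1}\beta$, and suppose that $g(M)\ne0$. Put $v=M^{-1}\beta$ and $u^\top=\gamma^\top M^{-1}$. Then $\dd^2g(M)$ has rank $2n-1$ and kernel
$$
K=\{C:\ Cv=0,\ u^\top C=0\}.
$$
On $K$ we have $G_2(C,C')=2\tr(M^{-1}CM^{-1}C')$, and this form is non-degenerate.
\end{lemma}

\begin{proof}
Since $\gamma^\top v=g(M)\neq0$, there is an invertible matrix $S$ whose first column is $v$ and whose other columns span $\ker\gamma^\top$. Use the linear coordinate $X=S^{-1}M^{-1}CS$ for a perturbation $C$ of $M$. By the Schur complement formula,
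$$
\frac{g(M+C)}{g(M)}=\big[(\mathrm{Id}+X)^{-1}\big]_{11}=\frac{1}{1+\alpha-\rho(\mathrm{Id}+D)^{-1}\kappa}.
$$
The quadratic term of the right hand side is $\alpha^2+\rho\kappa$. The only cubic term that involves $D$ is $-\rho D\kappa$. Thus the Hessian has rank $2n-1$, and its kernel is given by $\alpha=0$, $\rho=0$, $\kappa=0$. In terms of $C$, this kernel is $K$. The rank is locally constant because $g\neq0$ is an open condition.

Up to the common factor $g(M)$, which does not affect $L_D$, we have
$$
H(X,X')=2\alpha\alpha'+\rho\kappa'+\rho'\kappa,\qquad P_D(X,X')=-\rho D\kappa'-\rho'D\kappa .
$$
Hence $L_D(\alpha,\rho,\kappa)=(0,-\rho D,-D\kappa)$. By \eqref{trace}, $G_2(D,D')=2\tr(DD')$, which is non-degenerate. Finally, $\tr(DD')=\tr(XX')=\tr(M^{-1}CM^{-1}C')$ for $C,C'\in K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Bob can send his $n^2$ entries, so only the lower bounds need proof.

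(a) The rational function $g$ is not identically zero, so $g(x+y)\neq0$ on a dense open set. There, Lemma \ref{inverse} gives
$$
\rank G_1+\rank G_2=(2n-1)+(n-1)^2=n^2 .
$$
This set meets the dense open set of Theorem \ref{main}, and so $N\ge n^2$.

(b) A side that knows $M^{-1}\beta$ also knows $\gamma^\top M^{-1}\beta$.

(c) Let $\lambda$ be the eigenvalue. A side that knows $\lambda$ knows $g=e^\lambda$, and we apply Theorem \ref{main} to this function. Fix $M$ and put $\lambda_0=\lambda(M)$. After a real change of basis, $M$ is block diagonal with blocks $\lambda_0$ and $M'$, and $\Delta=(\lambda_0-M')^{-1}$ exists. For a small perturbation \eqref{blocks}, the eigenvalue satisfies
$$
\lambda=\lambda_0+\alpha+\rho(\lambda-M'-D)^{-1}\kappa .
$$
Solving by iteration gives
$$
\lambda-\lambda_0=\alpha+\rho\Delta\kappa+\rho\Delta(D-\alpha)\Delta\kappa+O(\|X\|^4).
$$
The quadratic term of $e^{\lambda-\lambda_0}$ is therefore $\alpha^2/2+\rho\Delta\kappa$. Its only cubic term that involves $D$ is $\rho\Delta D\Delta\kappa$. So at every $M$ the Hessian has rank $2n-1$, its kernel is the $D$-block, and $L_D(\alpha,\rho,\kappa)=(0,\rho\Delta D,D\Delta\kappa)$. By \eqref{trace}, $G_2(D,D')=2\tr(D\Delta D'\Delta)$, which has rank $(n-1)^2$. Again $N\ge n^2$.
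\end{proof}

\begin{remark}
The proofs of Theorems \ref{main} and \ref{linear} work without change for complex inputs and holomorphic messages.
\end{remark}

\section{Convex function setting}\label{convex}
\begin{proof}[Proof of Theorem \ref{convex theorem}]
Replacing $g$ by $-g$ if necessary, assume that $g$ is convex. Put
$$
\Lambda_0(g)=\{k:\dd g\,k\equiv0\},\qquad \Lambda_1(g)=\{k:\dd g\,k\text{ is constant on }O\}.
$$
Their codimensions are the dimensions of the linear span and of the affine span of $\Gamma$. Since $O$ is convex, $g(M)$ depends only on $M$ modulo $\Lambda_0(g)$. By the symmetry of the Hessian, $\dd g(M)$ depends only on $M$ modulo $\Lambda_1(g)$. So it is enough for Bob to send the class of $y$ in the corresponding quotient. This proves the upper bounds.

For the lower bounds, consider a point near which $H$ has constant rank. By \eqref{additive}, $H$ is positive definite on $\bar E$. In an orthonormal basis $e_l^*=e_l$, and \eqref{G} becomes
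$$
G_i(k,k)=\sum_{l_1,\dots,l_i}P_k(e_{l_1},\dots,e_{l_i})^2 .
$$
This vanishes exactly when $P_k=0$, that is, when $k\in E^i$. Hence $\rank G_i=\dim E^{i-1}/E^i$. Analyticity gives $\bigcap_iE^i=\Lambda_1(g)$, and so
\begin{equation}\label{sum}
\sum_i\rank G_i=\codim\Lambda_1(g).
\end{equation}
As $\partial_xf=\partial_yf=\dd g$, Theorem \ref{main} gives the lower bound for $\dd g$.

A protocol for $g$ also computes the convex analytic function $h=e^g$. By Theorem \ref{main} and by \eqref{sum} for $h$, it has at least $\codim\Lambda_1(h)$ messages. It remains to see that $\Lambda_1(h)\subseteq\Lambda_0(g)$. Suppose that $\dd h\,k\equiv c$. Then $g(M+sk)=\log(h(M)+cs)$ for small $s$. If $c\neq0$ this is strictly concave in $s$, which contradicts convexity. So $c=0$ and $k\in\Lambda_0(g)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
For the upper bounds, Bob sends all of his coordinates, omitting the constant term when only the location in (a) is wanted. For the lower bounds we may restrict $M$ to a small ball $O$.

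(a) There is a small closed ball in $\R^m$ on which every $M\in O$ is strictly convex and has an interior minimizer $z(M)$, analytic in $M$. The value $g(M)=M(z(M))$ is a minimum of linear functions of $M$, so it is concave. Its differential is evaluation at $z(M)$. In particular, a side that knows $z(M)$ knows $\dd g(M)$. Changing the linear terms of $M$ moves $z(M)$ over an open set. Thus $\Lambda_0(g)=0$, and $\Lambda_1(g)$ consists of the constant polynomials.

(b) The function equals $\max_v(2\beta^\top v-v^\top Mv)$, so it is convex. Its differential is $C\mapsto-v^\top Cv$ with $v=M^{-1}\beta$. As $M$ varies, $v$ covers an open set, and so $\Lambda_0(g)=0$.

(c) Both functions are convex, and they are analytic under the stated hypotheses. Their differentials are $C\mapsto v^\top Cv$ and $C\mapsto u^\top Cv$, in terms of the unit eigenvector and the unit singular vectors. Small rotations of $M$ move $v$ over an open subset of the sphere in the first case, and move $(u,v)$ over an open subset of the product of spheres in the second. Again $\Lambda_0(g)=0$.
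\end{proof}

\begin{remark}
The case $d=2$ of Corollary \ref{examples}(a) is distributed least squares. To fit $m$ coefficients exactly, the usual method sends a Gram matrix and a moment vector, which is $m(m+1)/2+m$ numbers. If each side has more than $m$ observations, then its sum of squares ranges over an open set of quadratic polynomials, and no protocol sends fewer.
\end{remark}

\section{Application to computation graphs}\label{graphs}
\subsection{Arbitrary divisions of the entries}
\begin{proof}[Proof of Theorem \ref{partition}]
Assume $n\geq2$, and let the protocol have $N$ messages. For a set $T$ of positions, write $\R^T$ for the space of matrices supported on $T$. Let $Z$ be the set of the $2n-1$ positions in the first row or the first column. Put $E=\R^{I\cup Z}$, $F=\R^{J\cup Z}$ and $f(x,y)=g(x+y)$, where $g(M)=(M^{-1})_{11}$.

For each position in $Z$, the side that does not own it can send its entry to the side that does. The two can then run the given protocol on $M=x+y$. So $f$ has a protocol with $N+2n-1$ messages on a non-empty open set.

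Suppose that $g(M)\ne0$, and use the notation of Lemma \ref{inverse}. Here $u_1=v_1=g(M)\neq0$, which implies $\R^Z\cap K=0$. By dimension, $\R^Z$ is a complement of $K$. Thus $E$ and $F$ both map onto $\R^{n\times n}/K$. It follows that $E^1=E\cap K$, that $F^1=F\cap K$, and that $\bar E=\bar F=\R^{n\times n}/K$. So $\rank G_1=2n-1$, and $G_2$ is the restriction to $E^1\times F^1$ of
$$
\Phi_M(C,C')=2\tr(M^{-1}CM^{-1}C').
$$
Let $\nu(M)$ be the rank of $\Phi_M$ on $\R^I\times\R^J$. The spaces $E^1\subseteq E$ and $F^1\subseteq F$ have codimension $2n-1$, so $\rank G_2\ge\nu(M)-2(2n-1)$. The entries of $\Phi_M$ are rational in $M$, and hence $\nu$ attains its maximum on a dense open set. By Theorem \ref{main},
$$
N\ge\max_M\nu(M)-4n .
$$

To estimate the maximum, take for $M^{-1}$ the permutation matrix with ones in the positions $(\pi(i),i)$. Then $\Phi_M$ pairs the position $(i,\pi(j))$ with the position $(j,\pi(i))$, and with no other. So $\nu(M)$ is the number of positions in $I$ whose partner lies in $J$. At least $|I||J|-(2n-2)|I|$ pairs in $I\times J$ share neither a row nor a column. For a uniformly random $\pi$, the two positions of such a pair are partners with probability $1/(n(n-1))$. Therefore
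$$
\max_M\nu(M)\ge\frac{|I||J|-(2n-2)|I|}{n(n-1)}\ge\frac{|I||J|}{n^2}-2n. \qedhere
$$
\end{proof}

\begin{remark}
Suppose that Bob holds $q$ whole rows. His equations in the system $Mv=(1,0,\dots,0)^\top$ define an affine subspace, which is generically described by $q(n-q+1)$ numbers. Sending them lets Alice solve the system. Since $q(n-q+1)=|I||J|/n^2+q$, the main term in Theorem \ref{partition} cannot be improved.
\end{remark}

\subsection{From computations to protocols}
By a \textit{computation graph} we mean a directed acyclic graph with one source for each input, in which every other node carries a $C^1$ function of the values at its predecessors.

\begin{corollary}
Consider procedures that compute $(M^{-1})_{11}$ exactly on some non-empty open set of $n\times n$ matrices.
\begin{enumerate}[(a)]
\item In a computation graph, every cut that divides the inputs as evenly as possible is crossed by at least $n^2/4-O(n)$ edges.
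\item Suppose that an algorithm makes $\ell$ passes over the entries in a fixed order, keeps $w$ real registers, and updates them by $C^1$ functions. Then $(2\ell-1)w\ge n^2/4-O(n)$.
\item Suppose that an algorithm evaluates $q$ linear functionals of $M$, whose coefficients are $C^1$ functions of the earlier answers. Then $q\ge(n^2+1)/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Give one side of the cut to Alice and the other to Bob. They evaluate the nodes in a topological order and send the value carried by each crossing edge. This is a protocol, and Theorem \ref{partition} applies.

(b) Alice holds the first half of the entries and Bob holds the second. The registers change hands $2\ell-1$ times. Apply Theorem \ref{partition} again.

(c) Write $M=x+y$. For each functional, Bob sends its value at $y$ and Alice replies with its value at $x$. Both then know the next functional. The last reply is not needed, so Theorem \ref{linear} gives $2q-1\ge n^2$.
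\end{proof}

Rabin \cite{Ra} showed that about $n^2/2$ scalar products of single rows with chosen vectors are necessary and sufficient to solve a linear system. By part (c), the leading term stays the same when arbitrary linear functionals are allowed and only one coordinate of the solution is wanted.

\begin{thebibliography}{LSWW14}
\bibitem[Abe80]{Ab} H. Abelson, \emph{Lower bounds on information transfer in distributed computations}, J. ACM \textbf{27} (1980), 384--392.
\bibitem[AS15]{AS} Y. Arjevani and O. Shamir, \emph{Communication complexity of distributed convex learning and optimization}, Advances in Neural Information Processing Systems \textbf{28} (2015).
\bibitem[Asa09]{As} K. Asai, \emph{Homogeneous partial differential equations for superpositions of indeterminate functions of several variables}, Izv. Math. \textbf{73} (2009), 31--46.
\bibitem[Che92]{Ch} P. Chen, \emph{A lower bound for the dimension of the message space of the decentralized mechanisms realizing a given goal}, J. Math. Econom. \textbf{21} (1992), 249--270.
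\bibitem[CS91]{CS} J. I. Chu and G. Schnitger, \emph{The communication complexity of several problems in matrix computation}, J. Complexity \textbf{7} (1991), 395--407.
\bibitem[FFJK19]{FFJK} R. Farhoodi, K. Filom, I. S. Jones and K. P. Kording, \emph{On functions computed on trees}, arXiv:1904.02309 (2019).
\bibitem[GH79]{GH} P. Griffiths and J. Harris, \emph{Algebraic geometry and local differential geometry}, Ann. Sci. \'Ecole Norm. Sup. (4) \textbf{12} (1979), 355--452.
\bibitem[Leo47]{Le} W. Leontief, \emph{A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives}, Bull. Amer. Math. Soc. \textbf{53} (1947), 343--350.
\bibitem[LSWW14]{LSWW} Y. Li, X. Sun, C. Wang and D. P. Woodruff, \emph{On the communication complexity of linear algebraic problems in the message passing model}, Proceedings of DISC 2014.
\bibitem[LT91]{LT91} Z.-Q. Luo and J. N. Tsitsiklis, \emph{On the communication complexity of solving a polynomial equation}, SIAM J. Comput. \textbf{20} (1991), 936--950.
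\bibitem[LT93]{LT93} Z.-Q. Luo and J. N. Tsitsiklis, \emph{On the communication complexity of distributed algebraic computation}, J. ACM \textbf{40} (1993), 1019--1047.
\bibitem[MR02]{MR} K. R. Mount and S. Reiter, \emph{Computation and Complexity in Economic Behavior and Organization}, Cambridge University Press, 2002.
\bibitem[NS06]{NS} N. Nisan and I. Segal, \emph{The communication requirements of efficient allocations and supporting prices}, J. Econom. Theory \textbf{129} (2006), 192--224.
\bibitem[Rab72]{Ra} M. O. Rabin, \emph{Solving linear equations by means of scalar products}, in: Complexity of Computer Computations, Plenum, 1972, 11--20.
\bibitem[TL87]{TL} J. N. Tsitsiklis and Z.-Q. Luo, \emph{Communication complexity of convex optimization}, J. Complexity \textbf{3} (1987), 231--243.
\bibitem[VWW20]{VWW} S. S. Vempala, R. Wang and D. P. Woodruff, \emph{The communication complexity of optimization}, Proceedings of SODA 2020.
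\end{thebibliography}
\end{document}
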